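# Short Proofs of Indexability and Myopic Optimality for Restless Bandits with Reset Processes

Claude

*Autonomous unpublished manuscript*

***Abstract*— Liu, Weber and Zhao showed that restless bandits made of reset processes are indexable, computed their Whittle index, and proved the resulting myopic policy optimal for identical, positively correlated Markovian arms. We give simpler, self-contained proofs. A change of parameter solves the single-arm optimality equation explicitly, which yields indexability and the index together. For optimality, we write a round of observations as a power of one order-preserving map on binary words. Two lines then replace the case analysis of earlier proofs.**

***Index Terms*— Reset processes, restless multi-armed bandit, Whittle index, myopic policy, optimal stopping.**

## I. Introduction

### A. Reset Processes

A controller faces N independent processes, called arms, each with states 0 and 1. In every slot it observes K of them and earns $r>0$ for each one found in state 1. An observation restarts the arm: if state i was seen, then t slots later, with no observation in between, the arm is in state 1 with probability $p_{i1}(t)$. The two sequences $p_{01}(\cdot)$ and $p_{11}(\cdot)$ are arbitrary and may differ between arms. The goal is to maximize the long-run average reward.

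In the Markovian special case, $p_{i1}(t)$ is the t-step transition probability of a chain with transition matrix $(q_{ij})$. This is the usual model of a radio searching for idle channels.

### B. Main Results

The principal results of Liu, Weber and Zhao [1] are indexability with a closed-form index (their Theorems 1 and 2) and optimality of the myopic policy (their Theorem 4). We reprove these, together with their asymptotic result (Theorem 3), and keep their numbering. No result of [1] is used.

For Theorems 1 and 2, we rescale the optimality equation into a deterministic stopping problem with one parameter θ. The passive set visibly grows with θ, and the subsidy is an explicit nondecreasing function $\Lambda(\theta)$. Every Whittle index is then a value of Λ, so no threshold lemma or linear system is needed. The formula holds at all states and needs no monotonicity assumption. Theorem 3 follows by counting observations, without Lagrangian relaxation.

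The largest saving is in Theorem 4. Let D be the map that sends the first 0 of a binary word to its end. One round of myopic observations applies D once for each 0 seen, and this makes the central induction step immediate. The proof allows time-varying transition probabilities and time-varying K, and it gives optimality in the stochastic order. It is independent of Sections II–IV.

### C. Related Work

The queue form of the myopic policy is due to Zhao, Krishnamachari and Liu [3]. Optimality under positive correlation was proved for $K=1$ in [4] and for all K in [5], and was extended in [1], [6]. The closest proofs to ours are those of [1], [5], [6]. Each carries two inequalities, corresponding to (13) and (14) below, through an induction. In [5] the induction step has seven cases. In [1] each inequality is split by the positions of two arms, and one is split again by their states.

We take from these works the two inequalities, the interchange identity behind (13), and the final sorting argument. What we add is the representation (12) and the invariant $f\le f\circ D$, which remove that case analysis. Stochastic optimality is stated in a remark in [1], without a written proof.

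Indexability was introduced by Whittle [2] and established for Markovian arms in [7], [8]. A recent derivation of the average-reward Markovian index is given in [9]. Related models with Markovian dynamics, or with a restart law that does not depend on the state, are studied in [10]–[12]. The ratio c below, and its comparison with chord slopes of $p_{i1}$, already appear in [1]. There c is studied as an implicit function of the subsidy, whereas we make it the independent variable. The use of a retirement reward goes back to Whittle [13].

## II. Indexability and Whittle Index Policy

### A. Index Policy

An arm is in state $(i,t)$ if it was last observed t slots ago and was then in state i. An index policy attaches a number to each such state and observes the K arms with the largest numbers. The myopic policy uses the number $r\,p_{i1}(t)$.

### B. Definition of Indexability and Whittle Index

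Take one arm, and pay a subsidy λ in each slot in which it is passive, that is, unobserved. The optimality equation is

$$g+\phi(i,t)=\max\{\lambda+\phi(i,t+1),\ \phi(0,1)+b\,p_{i1}(t)\},\tag{1}$$

where $b=r+\phi(1,1)-\phi(0,1)$, the function φ is bounded, and g is the optimal average reward. The passive set $\mathcal P(\lambda)$ consists of the states at which the first term attains the maximum. The arm is *indexable* if $\mathcal P(\lambda)$ grows from the empty set to the whole state space as λ runs through the real line. Its *Whittle index* is then

$$W(i,t)=\inf\{\lambda:(i,t)\in\mathcal P(\lambda)\}.$$

Add a constant to φ so that $\phi(0,1)=g$. Equation (1) becomes

$$\phi(i,t)=\max\{\phi(i,t+1)-(g-\lambda),\ b\,p_{i1}(t)\}.\tag{2}$$

Boundedness forces $g\ge\lambda$, and iteration gives

$$\phi(i,t)=\max\Big\{M,\ \sup_{u\ge t}\big[b\,p_{i1}(u)-(u-t)(g-\lambda)\big]\Big\},\tag{3}$$

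where M is the relative value of never observing again.

Two points left implicit in [1] need to be fixed. First, $M=-\infty$ when $g>\lambda$. When $g=\lambda$, equation (1) alone allows M to depend on i, and it then does not determine the passive set. Since never observing pays λ per slot whatever i is, a *solution* will mean one with a single M in (3).

Second, in Theorems 1–3 we assume

$$p_{11}(1)-p_{01}(1)<1,\qquad \sup_t p_{11}(t)-\sup_t p_{01}(t)<1.\tag{4}$$

This excludes only arms for which indexability, as defined, is false or meaningless. If the first inequality fails, (1) at $(1,1)$ gives $g\ge r$. Then $(0,1)$ is passive for every λ, so the passive set is never empty. If the second fails, then $p_{01}\equiv0$ and there is no solution at $\lambda=0$. Indeed, g would be 0, and (3) would give $\phi(1,1)\ge b=r+\phi(1,1)$.

## III. Indexability of Reset Processes

For real θ, put $c=\max\{-\theta,0\}$ and

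$$v_\theta(i,t)=\max\Big\{\theta,\ \sup_{u\ge t}\big[p_{i1}(u)-c(u-t)\big]\Big\}.\tag{5}$$

This is the value of stopping at a chosen time u to collect $p_{i1}(u)$. A negative θ acts as a cost of waiting, and a positive θ as a retirement reward. Since $p_{i1}(t)\ge0$,

$$v_\theta(i,t)=\max\{v_\theta(i,t+1)-c,\ p_{i1}(t)\}.\tag{6}$$

The value is nondecreasing and continuous in θ, being a finite-valued supremum of nondecreasing affine functions on each of $(-\infty,0]$ and $[0,\infty)$. Write

$$v_i=v_\theta(i,1),\qquad \Delta=1+v_0-v_1,\qquad \Lambda(\theta)=r\,\frac{v_0-c}{\Delta}.\tag{7}$$

Here $\Delta>0$. For $\theta\le0$, both $v_i$ lie in $[0,1]$, and (4) excludes $(v_0,v_1)=(0,1)$. For $\theta>0$, we have $v_0\ge\theta$ and $v_1<1+\theta$.

**Theorem 1:** Every reset process satisfying (4) is indexable. A solution exists for every λ, and the conclusion holds whichever solution is chosen at each λ.

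*Proof:*

1. *The solutions at subsidy λ are exactly $\phi=bv_\theta$, $g=bv_0$, with $b=r/\Delta$ and $\Lambda(\theta)=\lambda$.*

   These formulas give $g=\phi(0,1)$, $b=r+\phi(1,1)-\phi(0,1)$ and $g-\lambda=bc$. Multiplying (6) and (5) by b therefore gives (2) and (3).

   Conversely, every solution has $b>0$. Otherwise $\phi(0,1)>\phi(1,1)\ge M$, so (3) at $(0,1)$ gives $g\le0$, while (2) at $(1,1)$ gives $g\ge r-b(1-p_{11}(1))>0$. Dividing (3) by b now gives $\phi=bv_\theta$, where $\theta=(\lambda-g)/b$ if $g>\lambda$, and $\theta=\max\{M/b,0\}$ if $g=\lambda$. Hence $g=bv_0$, $b\Delta=r$ and $\lambda=g-bc=\Lambda(\theta)$.

2. *Λ is nondecreasing and takes every real value.*

   For $\theta\ge1$, $\Lambda(\theta)=r\theta$. For $\theta\le1$, the ratio $v_0/\Delta=v_0/(v_0+(1-v_1))$ is nondecreasing, because $v_0$ and $v_1$ are nondecreasing and lie in $[0,1]$. The remaining term $-c/\Delta$ vanishes for $\theta\ge0$. For $\theta<0$ it is negative and nondecreasing in θ, because

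   $$\frac{\Delta}{c}=\frac{v_0}{c}+\inf_{u\ge1}\Big[\frac{1-p_{11}(u)}{c}+u-1\Big]$$

   is nonincreasing in c. Finally, Λ is continuous, and it tends to $-\infty$ with θ since $v_i=p_{i1}(1)$ for $\theta\le-1$.

3. *The passive set grows with λ.*

   By step 1, the state $(i,t)$ is passive exactly when

   $$v_\theta(i,t+1)-c\ \ge\ p_{i1}(t).\tag{8}$$

   The left side is nondecreasing in θ. The inequality holds at no state when $\theta<-1$, and at every state when $\theta\ge1$. By step 2, a larger λ has a larger θ, and $\theta\to\pm\infty$ as $\lambda\to\pm\infty$. ■

## IV. Whittle Index

To find the index, it remains to locate the first θ at which (8) holds. Let

$$\sigma_i(t)=\sup_{u>t}\frac{p_{i1}(u)-p_{i1}(t)}{u-t},\qquad d_t=p_{01}(t+1)-p_{01}(t).$$

These chord slopes tend to 0 as $u\to\infty$. Thus $\sigma_i(t)\ge0$, and the supremum is attained if it is positive. The closed form in [1] uses two conditions.

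**C1 (monotone condition):** $p_{11}$ is nonincreasing, $p_{01}$ is nondecreasing, and $p_{11}(1)\ge\omega_o:=\lim_t p_{01}(t)$.

**C2:** $d_t$ is strictly decreasing.

**Theorem 2:** For every reset process satisfying (4), $W(i,t)=\Lambda(\theta_{i,t})$, where

$$\theta_{i,t}=\begin{cases}p_{i1}(t),&\text{if } p_{i1}(t)>\sup_{u>t}p_{i1}(u),\\ -\sigma_i(t),&\text{otherwise.}\end{cases}\tag{9}$$

In particular, assume C1, and assume either C2 or strict indexability, meaning $W(0,1)<W(0,2)<\cdots$. Then

$$W(0,t)=r\,\frac{(t+1)p_{01}(t)-t\,p_{01}(t+1)}{1-p_{11}(1)+t\,p_{01}(t)-(t-1)p_{01}(t+1)}.\tag{10}$$

Moreover, $W(1,1)=r\,p_{11}(1)$ if $p_{11}(2)<p_{11}(1)$. If $p_{11}(2)=p_{11}(1)$, the same value results when ties at $(1,1)$ are resolved in favor of observing.

*Proof:* For $\theta<0$, (8) says $c\le\sigma_i(t)$. For $\theta\ge0$, it says $\max\{\theta,\sup_{u>t}p_{i1}(u)\}\ge p_{i1}(t)$. So (8) is equivalent to $\theta\ge\theta_{i,t}$. Since Λ is nondecreasing, the state is passive for $\lambda>\Lambda(\theta_{i,t})$ and is not passive for $\lambda<\Lambda(\theta_{i,t})$. This proves the general formula.

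Strict indexability implies C2. Indeed, it makes $\theta_{0,t}=-\sigma_0(t)$ strictly increasing. Splitting a chord at $t+1$ gives $d_t\le\sigma_0(t)\le\max\{d_t,\sigma_0(t+1)\}$, and hence $d_t=\sigma_0(t)$.

Under C1 and C2, $\theta_{0,t}=-d_t$. At this parameter, $v_0=p_{01}(t)-(t-1)d_t$ and $v_1=p_{11}(1)$, so (7) gives (10).

At $(1,1)$, observing is optimal exactly when $\theta\le p_{11}(1)$. If $p_{11}(2)<p_{11}(1)$, the actions tie only at the endpoint. There $v_0=v_1=p_{11}(1)$, so $\Lambda=r\,p_{11}(1)$. ■

## V. Structure and Optimality of Whittle Index Policy

From now on the arms are stochastically identical and $r=1$.

### A. Structure and Equivalence to the Myopic Policy

The *queue policy* [3] keeps the arms in a list and observes the first K. Those found in state 0 go to the end, and all others keep their relative order.

With K fixed, an arm found in state 1 is observed again in the next slot. After its first observation, an arm therefore visits only the states

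$$(0,1),\ (0,2),\ \ldots\quad\text{and}\quad(1,1).$$

Under C1 and C2, both $p_{i1}(t)$ and $\theta_{i,t}$ are nondecreasing along this list, and hence so is W. The queue gives priority to states later in the list. On these states it thus implements both the myopic policy and the Whittle index policy, up to ties.

### B. Asymptotic Optimality

Let $G_w$ be the long-run average reward (lower limit) of the queue policy, and let G be the optimal average reward.

**Theorem 3:** Assume C1 and (4), and put $\omega_*=p_{01}(\lfloor N/K\rfloor)$. Then

$$\frac{K\omega_*}{1-p_{11}(1)+\omega_*}\le G_w\le G\le\frac{K\omega_o}{1-p_{11}(1)+\omega_o}.\tag{11}$$

Hence $G-G_w\to0$ as $K(\omega_o-\omega_*)\to0$. Also $G_w/G\to1$ as $K/N\to0$, unless $\omega_o=0$, in which case $G_w=G=0$.

*Proof:* Let S be the expected number of 1s observed in T slots. Classify each observation by the outcome of the previous observation of the same arm. At most N observations have no predecessor, and at most N have no successor.

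Under any policy, a 1 is seen with probability at most $p_{11}(1)$ after a 1, and at most $\omega_o$ after a 0. Thus

$$S\le p_{11}(1)S+\omega_o(KT-S)+N.$$

Under the queue policy, the first probability equals $p_{11}(1)$. An arm showing 0 is placed behind at least $N-K$ others, so its next observation comes at least $\lfloor N/K\rfloor$ slots later. Thus

$$S\ge p_{11}(1)S+\omega_*(KT-S)-N.$$

Dividing by T and letting $T\to\infty$ gives (11). The limits follow because $y/(1-p_{11}(1)+y)$ is Lipschitz on $[p_{01}(1),1]$. ■

### C. Optimality in the Finite Regime for Markovian Processes

Call an observation of state 0 a *miss*. A *configuration* is a pair $s=(\ell,x)$, where ℓ counts the misses so far and $x\in\{0,1\}^N$ lists the true states in queue order.

Let D add 1 to ℓ and move the first 0 of x, if there is one, to the end. Let $z(s)$ be the number of 0s among the first K letters of x. One round of observations by the queue policy is then the map

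$$s\ \longmapsto\ D^{z(s)}s.\tag{12}$$

For example, with $K=3$ it takes $(0,01011)$ through $(1,10110)$ to $(2,11100)$.

Write $s\preceq s'$ if $s'$ can be reached from s by increasing ℓ and by replacing adjacent letters 10 with 01, any number of times. We use three facts.

- *z is nondecreasing for $\preceq$.* A replacement moves a 0 toward the front.
- *D preserves $\preceq$.* If a replacement moves the first 0, the two words have the same image. Otherwise their images again differ by one replacement.
- *$z(s)\le1+z(Ds)$.* The map D moves at most one letter toward the end.

Call a real function f on configurations *regular* if it is nondecreasing for $\preceq$ and satisfies $f(s)\le f(Ds)$ for all s. Extend f to $\omega\in[0,1]^N$ by $f(\ell,\omega)=\mathbb E f(\ell,X)$, where the letters $X_j$ are independent with means $\omega_j$. Put $\tau(y)=q_{01}+(q_{11}-q_{01})y$.

The next lemma shows that regularity survives both a round of observations and a Markov transition.

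**Lemma 1:** Let f be regular.

(i) The function $s\mapsto f(D^{z(s)}s)$ is regular.

(ii) For all probabilities $y,y'$ and all strings $\mathbf u,\mathbf w$ of probabilities, possibly empty,

$$f(\ell,\mathbf u,y,y',\mathbf w)\le f(\ell,\mathbf u,y',y,\mathbf w)\quad\text{if }y\ge y',\tag{13}$$

$$f(\ell,\mathbf u,y,\mathbf w)\le f(\ell+1,\mathbf u,\mathbf w,y).\tag{14}$$

(iii) If $q_{11}\ge q_{01}$, the function $(\ell,x)\mapsto f(\ell,\tau(x_1),\ldots,\tau(x_N))$ is regular.

*Proof:* (i) The quantity $f(D^js)$ is nondecreasing in both j and s. Hence, for $s\preceq s'$,

$$f(D^{z(s)}s)\le f(D^{z(s')}s'),$$

$$f(D^{z(s)}s)\le f(D^{1+z(Ds)}s)=f(D^{z(Ds)}Ds).$$

These are the two required properties.

(ii) The right side of (13) minus the left side equals

$$(y-y')\,[f(\ell,\mathbf u,0,1,\mathbf w)-f(\ell,\mathbf u,1,0,\mathbf w)]\ge0.$$

By averaging, it suffices to check (14) for binary entries. For $y=1$ it is monotonicity in $\preceq$. For $y=0$,

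$$f(\ell,\mathbf u,0,\mathbf w)\le f(\ell,0,\mathbf u,\mathbf w)\le f(\ell+1,\mathbf u,\mathbf w,0),$$

by monotonicity and then by $f\le f\circ D$.

(iii) Monotonicity in ℓ is inherited. Monotonicity under a replacement follows from (13), as $\tau(1)\ge\tau(0)$. The inequality for D follows from (14), since D adds 1 to ℓ and moves one letter to the end (the last letter, if x has no 0). ■

**Theorem 4:** Let the arms be independent two-state Markov chains with arbitrary initial distributions. Between slots n and $n+1$, let them share transition probabilities with $q_{11}(n)\ge q_{01}(n)$. Let a prescribed number $K_n$ of arms be observed in slot n, and let $R_T$ be the total reward in the first T slots.

Then the myopic policy, with any tie-breaking, maximizes $\Pr(R_T\ge m)$ for all T and m. It is therefore optimal for total or discounted reward over every finite horizon, and for discounted or average reward over the infinite horizon.

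*Proof:* Fix T and m. The total number of misses is $L=\sum_{n\le T}K_n-R_T$, so the indicator of $\{R_T<m\}$ is a nondecreasing function $\psi(L)$. We minimize the cost $\mathbb E\psi(L)$.

Let $f_n(s)$ be the expected cost of the queue policy started in slot n from configuration s. The function $f_{T+1}(\ell,x)=\psi(\ell)$ is regular. By (12), $f_n$ arises from $f_{n+1}$ by the operation in Lemma 1(iii) followed by that in Lemma 1(i), with the parameters of slot n. So every $f_n$ is regular. Its extension $f_n(\ell,\omega)$ is the expected cost of the queue policy when the states are independent with probabilities ω in queue order.

Under any policy, the current states given the history are independent, with known probabilities ω. Let $\omega^\downarrow$ list these in decreasing order. We show by backward induction that the least expected cost from slot n is $f_n(\ell,\omega^\downarrow)$, and that myopic choices attain it. This is trivial for $n=T+1$.

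Consider any choice of $K_n$ arms in slot n. List the chosen arms first and the others after them, each group in decreasing order, and call the resulting vector $\omega'$. After the observations, the queue update and the transition, the probabilities are

$$\tau(1),\ldots,\tau(1),\ \ \tau(\omega'_{K_n+1}),\ldots,\tau(\omega'_N),\ \ \tau(0),\ldots,\tau(0).$$

This list is in decreasing order, so by the induction hypothesis it is optimal to continue with the queue policy. The least cost following this choice is therefore $f_n(\ell,\omega')$. Sorting $\omega'$ by adjacent interchanges and applying (13) gives

$$f_n(\ell,\omega')\ge f_n(\ell,\omega^\downarrow).$$

A myopic choice has $\omega'=\omega^\downarrow$, which completes the induction.

The myopic policy depends on neither T nor m, so it maximizes every $\mathbb E R_T$ simultaneously. For $0<\beta\le1$, the discounted reward over T slots equals

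$$\beta^{T-1}R_T+(1-\beta)\sum_{n<T}\beta^{n-1}R_n,$$

so its expectation is maximized too. Letting $T\to\infty$ in this expression for $\beta<1$, and taking the lower or upper limit of $\mathbb E R_T/T$, gives the infinite-horizon statements. ■

## VI. Conclusion

The theorems of [1] on indexability, the index and exact optimality follow from two descriptions. A subsidized arm is a rescaled deterministic stopping problem, which gives indexability and the index of every state. A round of myopic observations is a power of one order-preserving map, which gives optimality for identical, positively correlated Markovian arms. The second argument uses the Markov property, and it does not address the question, raised in [1], of exact average-reward optimality for non-Markovian arms.
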